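# SHRINKAGE ESTIMATION FOR ARBITRARY FULL-RANK DESIGNS

Claude

*Autonomous unpublished manuscript*

We bound the distance, over polyhedra with at most $2p$ facets, between the distribution of a Bridge estimator under i.i.d. errors and its distribution under normal errors. The bound holds for every nonrandom full-rank design with $p$ predictors and every penalty exponent $\gamma\ge0$. It involves neither the eigenvalues of the design, nor the coefficients, nor the (nonrandom) tuning parameter, and it yields Knight's (2008) limit theorem for nearly singular designs. With finite third moments, leverages of order $p/n$ and rational $\gamma\ne2$, the approximation is uniformly valid when $p$ is below a small multiple of $\log n$ and can fail completely above a large multiple. For $\gamma=0$, the boundary is $p\sim\frac12\log_2n$.

## 1. INTRODUCTION

Suppose that we observe

$$Y_i=\beta_0+x_i^T\beta+\varepsilon_i,\qquad i=1,\dots,n, \tag{1}$$

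with i.i.d. errors having mean 0 and variance $\sigma^2\in(0,\infty)$. The predictors $x_i\in\mathbb R^p$ are nonrandom and centered, and $G_n=nC_n=\sum_i x_ix_i^T$ is nonsingular. Given nonrandom $\lambda_n\ge0$ and $\gamma\ge0$, a Bridge estimator $\hat\beta_n$ (Frank and Friedman, 1993) is any measurable minimizer of

$$\sum_{i=1}^n(Y_i-\bar Y-x_i^T\phi)^2+\lambda_n\sum_{j=1}^p|\phi_j|^\gamma, \tag{2}$$

where $|t|^0=I(t\neq0)$. The values $\gamma=2,1,0$ give ridge regression, the lasso and penalized subset selection.

Theorem 1 of Knight (2008), which goes back to Knight and Fu (2000), treats fixed $p$, fixed $\beta$ and $\gamma>0$. It requires the leverages $h_i=x_i^TG_n^{-1}x_i$ to satisfy

$$h_n^*=\max_{i\le n}h_i\to0, \tag{3}$$

and the design to degenerate at a single rate:

$$a_n(C_n-C)\to D_0,\qquad a_n\to\infty, \tag{4}$$

with $C$ singular and $D_0$ positive definite on the null space of $C$. If $b_n=(n/a_n)^{1/2}\to\infty$ and $\lambda_n/b_n^{\min(1,\gamma)}\to\lambda_0<\infty$, the conclusion is

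$$b_n(\hat\beta_n-\beta)\xrightarrow{d}\operatorname{argmin}\{u^TD_0u-2u^TW+\Pi(u):Cu=0\}. \tag{5}$$

Here $W$ is centered normal with $\operatorname{Var}(u^TW)=\sigma^2u^TD_0u$ when $Cu=0$, and $\Pi$ is the limiting penalty given in (11) below. This limit describes only the most slowly converging directions. Knight points to the difficulty of normalizing by matrices, as one can for least squares under (3) alone.

Later work has gone in several directions. Radchenko (2008) gives a general method for criteria whose terms converge at different rates. Phillips (2016) studies least squares and instrumental variables under near singularity, and Quaini and Trojani (2022) construct proximal estimators for such designs using convex penalties. Moving parameters are treated by Pötscher and Leeb (2009) and Ewald and Schneider (2018), while Ewald and Schneider (2020) find the exact distribution of the lasso under normal errors. Chatterjee and Lahiri (2013) and Choudhury and Das (2026) approximate the distributions of lasso-type estimators in growing dimension, under conditions on the design, the coefficients and the tuning.

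We remove (4), the restriction on $\lambda_n$, and the assumption that $\beta$ and $p$ are fixed. The limit in (5) is replaced by

$$\tilde\beta_n=\beta+\operatorname{argmin}_u\Big\{u^TG_nu-2u^TW_n+\lambda_n\sum_j|\beta_j+u_j|^\gamma\Big\},\qquad W_n\sim\mathcal N(0,\sigma^2G_n). \tag{6}$$

Theorem 1 bounds the error of this approximation in finite samples, simultaneously for all nonrandom centerings and matrix normalizations. For fixed $p$ the error vanishes under (3) alone. Theorem 2 deduces a joint limit law that contains (5). Theorem 3 shows that, for every $\gamma\ne2$, the constant in such a bound must grow at least exponentially in $p$.

For ridge regression and the lasso, a bound of this kind can also be assembled from Berry–Esseen theorems for convex sets (Bentkus, 2003; Raič, 2019), because these estimators are piecewise affine. The main contributions are therefore the remaining exponents, including the discontinuous estimators with $\gamma<1$, and the dimension threshold.

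## 2. PENALIZED LEAST SQUARES WITHOUT EIGENVALUE CONDITIONS

Throughout, $Z\sim\mathcal N(0,I_p)$, $|\cdot|$ is the Euclidean norm, and $c$ is an absolute constant that may change from line to line.

Write the design matrix as $QR$, where $Q$ has orthonormal columns and $R$ is nonsingular. The $i$th row of $Q$ has squared length $h_i$. Up to a term free of $\phi$, (2) equals

$$|z-R\phi|^2+\lambda_n\sum_j|\phi_j|^\gamma,\qquad z=R\beta+\xi,\quad \xi=Q^T\varepsilon. \tag{7}$$

Taking $\xi=\sigma Z$ gives (6).

Let $\mathcal P$ be the class of intersections of at most $2p$ open or closed half-spaces, and put

$$\Delta_n=\sup_{A\in\mathcal P}|P(\hat\beta_n\in A)-P(\tilde\beta_n\in A)|,\qquad L_n=\sum_{i=1}^nh_i\,E\Big[\frac{\varepsilon_1^2}{\sigma^2}\min\Big(1,\frac{h_i^{1/2}|\varepsilon_1|}{\sigma}\Big)\Big].$$

For any nonrandom $p\times p$ matrix $M_n$ and vector $m_n$, the distribution functions of $M_n(\hat\beta_n-m_n)$ and $M_n(\tilde\beta_n-m_n)$ differ by at most $\Delta_n$. So do the probabilities of any given pattern of signs and zeros.

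**THEOREM 1.** *Assume the model (1) with $G_n$ nonsingular. For all $\beta$, $\lambda_n\ge0$ and $\gamma\ge0$, the minimizer in (6) is almost surely unique, and*

$$\Delta_n\le K(p,\gamma)L_n,$$

*where we may take*

$$K(p,\gamma)=\begin{cases}cp^2&\text{if }\gamma=2,\\ cp^22^p&\text{if }\gamma=0,\\ cp^23^p&\text{if }\gamma=1,\\ c_\gamma^{\,p}&\text{if }\gamma\text{ is rational},\\ c^{p^2}&\text{for any }\gamma.\end{cases}$$

*The constant $c_\gamma$ depends only on $\gamma$.*

Because $\sum h_i=p$, dominated convergence shows that (3) implies $\Delta_n\to0$ for fixed $p$. If

$$E|\varepsilon_1|^3<\infty\quad\text{and}\quad h_n^*=O(p/n), \tag{8}$$

then $L_n=O(p^{3/2}n^{-1/2})$. The order $n^{-1/2}$ cannot be improved: with $p=1$, $\lambda_n=0$, $x_i=\pm1$ and errors $\pm1$, the estimator has atoms of this size.

No continuity estimate for the minimizer of (7) is uniform in $R$. We instead control the set of $z$ at which the minimizer enters or leaves $A$. For $H\subset\mathbb R^p$, define

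$$\omega(H)=\sup_{\delta>0}\delta^{-1}P\{\operatorname{dist}(Z,H)\le\delta\}.$$

This quantity is subadditive over unions. Our first lemma adapts the smoothing and recursion arguments of Götze (1991), Bentkus (2003) and Raič (2019).

**LEMMA 1.** *Let $\kappa\ge1$, and suppose that $\omega(H')\le\kappa$ for every image $H'$ of $H$ under an invertible affine map. Let $S=\sum X_i$ be a finite sum of independent mean zero vectors with $\operatorname{Cov}(S)=I_p$, and put $L(S)=\sum E[|X_i|^2\min(1,|X_i|)]$. If a Borel function $f:\mathbb R^p\to[0,1]$ is locally constant outside the closure of $H$, then*

$$|Ef(S)-Ef(Z)|\le cp\kappa L(S).$$

**Proof.** Let $\mathcal F(r)$ consist of the Borel functions into $[0,1]$ that are locally constant on $\{\operatorname{dist}(\cdot,H')>r\}$ for some such $H'$. Fix $r_0>0$ and a constant $A_0\ge8$. Let $\Theta\le1/r_0$ be the supremum of $|Ef(S)-Ef(Z)|/r$ over all sums $S$ as in the statement, all $r\ge\max\{r_0,A_0pL(S)\}$ and all $f\in\mathcal F(r)$. It suffices to show that $\Theta\le c\kappa$ for an absolute choice of $A_0$.

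Take such a triple $(S,r,f)$ and write $L=L(S)$. We may assume $r<1$, since otherwise the ratio is at most 1. Then $E|X_i|^2\le\frac14+2L\le\frac12$. Hence $S_i=S-X_i$ has covariance $\Sigma_i$ between $I/2$ and $I$, and $L(\Sigma_i^{-1/2}S_i)\le3L$.

Let $k_r$ be the density proportional to $(1-|x|^2/r^2)_+^{p+3}$. Its derivatives of order $j\le3$ in unit directions have $L^1$ norm at most $c(p/r)^j$. This follows by differentiation and the beta-integral bound $\int(1-|x|^2)_+^p\le(3/2)^3\int(1-|x|^2)_+^{p+3}$. Put

$$f^+(x)=\sup_{|y|<r}f(x+y),\qquad g=f^+*k_r.$$

Then $f^+\in\mathcal F(2r)$ and $g\ge f$, with $g=f$ at distance more than $3r$ from $H'$. Thus

$$Ef(S)-Ef(Z)\le3\kappa r+Eg(S)-Eg(Z). \tag{9}$$

With $g_\alpha(x)=Eg(x\cos\alpha+Z\sin\alpha)$, the usual interpolation identity (Raič, 2019, eqn. (2.5)) is

$$Eg(S)-Eg(Z)=-\int_0^{\pi/2}E[\operatorname{tr}D^2g_\alpha(S)-S^T\nabla g_\alpha(S)]\tan\alpha\,d\alpha.$$

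Put $\Gamma_i(y)=Eg_\alpha(S_i+y)$ and let $X_i'$ be an independent copy of $X_i$. The expectation in the integrand equals

$$\sum_iE\Big\{D^2\Gamma_i(X_i)[X_i',X_i']-\int_0^1D^2\Gamma_i(tX_i)[X_i,X_i]\,dt\Big\}.$$

Let $B_\alpha$ bound the operator norms of the second and third derivatives of every $\Gamma_i$, so that $\|D^2\Gamma_i(y)-D^2\Gamma_i(0)\|\le2B_\alpha\min(1,|y|)$. The terms obtained by replacing both Hessians with $D^2\Gamma_i(0)$ cancel. Also, increasing functions of $|X_i|$ are positively correlated. The displayed sum is therefore at most $4B_\alpha L$ in absolute value.

For $\alpha>\pi/3$ we may take $B_\alpha=c\cos^2\alpha$. For $\alpha\le\pi/3$, let $\nu$ be the convolution of $k_r$ with the $\mathcal N(0,\sin^2\alpha\,I)$ density. For derivatives of order $j=2,3$ in unit directions,

$$\partial^j\Gamma_i(y)=\cos^j\alpha\int Ef^+\big((S_i+y)\cos\alpha-x\big)\,\partial^j\nu(x)\,dx,$$

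and $\|\partial^j\nu\|_1\le cm_\alpha^3$, where $m_\alpha=\min(p/r,1/\sin\alpha)$.

The function $w\mapsto f^+((\Sigma_i^{1/2}w+y)\cos\alpha-x)$ belongs to $\mathcal F(6r)$. Replacing $S_i$ by $\Sigma_i^{1/2}Z$ therefore changes the inner expectation by at most $6r\Theta$. After this replacement the derivative is at most $c$ in absolute value, because it can be moved onto the $\mathcal N(0,\Sigma_i)$ density. We may thus take $B_\alpha=c+cr\Theta m_\alpha^3$.

Since $\int_0^{\pi/3}m_\alpha^3\tan\alpha\,d\alpha\le cp/r$, it follows that

$$|Eg(S)-Eg(Z)|\le cL(1+p\Theta)\le cr(1+\Theta)/A_0.$$

Applying (9) to both $f$ and $1-f$ gives $\Theta\le3\kappa+c(1+\Theta)/A_0$. Now take $A_0\ge2c$. ■

The hypotheses of the next lemma are affine invariant. Part (ii) is a Gaussian version of Vitushkin's cube-counting argument (see Yomdin and Comte, 2004). Part (iii) is linear in $M$ although there are about $M^2$ pairs of polynomials; this is what gives the exact threshold for $\gamma=0$.

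**LEMMA 2.**

*(i) If $H$ is a hyperplane, then $\omega(H)\le1$.*

*(ii) If $H$ is a $\sigma$-compact Lebesgue null set whose intersection with each affine subspace has at most $N$ connected components, then $\omega(H)\le3^pN$.*

*(iii) Let $g_1,\dots,g_M$ be distinct polynomials of degree at most 2, and let $H$ be the set where $\min_ig_i$ is attained by more than one index. Then $\omega(H)\le cpM$.*

**Proof.** Part (i) is immediate.

(ii) It is enough to show, for $\delta\le1$, that the cube $Z+[-\delta,\delta]^p$ meets $H$ with probability at most $3^pN\delta$. Almost surely no vertex lies in $H$. If the cube meets $H$, a face $F$ of least dimension meeting $H$ therefore has dimension $j\ge1$. Its relative boundary misses $H$, so $F$ contains a whole component of $H\cap\operatorname{aff}F$.

For a given face, condition on the $p-j$ coordinates of $Z$ that determine $\operatorname{aff}F$, and pick a point in each component. The face contains a specified point with conditional probability at most $(2\delta/\sqrt{2\pi})^j\le\delta$. Summing over the components and the $3^p$ faces proves (ii).

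(iii) First consider a line on which the $g_i$ remain distinct. The sequence of minimizing indices along it has no subsequence $i,k,i,k$, so it has at most $2M-1$ terms (the Davenport–Schinzel bound; Sharir and Agarwal, 1995). At a tie where the minimizing index $i$ does not change, some $g_k-g_i$ has a double zero and is positive elsewhere on the line. This happens at most once for each $k$. Hence the line meets $H$ in at most $3M$ points.

By Fubini's theorem, this applies to almost every line in a given direction. A fixed segment of length $\ell$, translated by $Z$, thus meets $H$ with probability at most $3M\ell$. Let $U,V$ be independent copies of $Z$. The polygonal path through $Z$, $Z+\delta U$ and $Z+\delta V$ then meets $H$ with probability at most $9M\sqrt p\,\delta$.

Now fix $Z=z\notin H$ and suppose that $|z-z'|\le\delta$ for some $z'\in H$. Let $i$ be the minimizing index at $z$, let $k\ne i$ be minimizing at $z'$, and put $g=g_k-g_i$. Since $g(z')\le0$, the path meets $H$ if it contains a point $y$ with $g(y)\le g(z')$.

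In orthonormal coordinates depending only on $(i,k)$, write $g(y)=\sum_l\psi_l(y_l)$, where $\psi_l''=2\tau_l$ and $|\tau_1|\ge|\tau_2|\ge\cdots$. Set $\tau_2=0$ if $p=1$, and put $g^*=g-\psi_1$. Let $K_0$ be a large absolute constant and $K_1=(K_0+1)^2$. There are three cases. In the first two, $e$ denotes the unit vector along the gradient concerned, and conditions involving $e$ are omitted if that gradient vanishes.

(a) Suppose that $|\nabla g(z')|\ge K_1p\delta|\tau_1|$. If $e^TU\le-2$ and $|U|\le K_0\sqrt p$, Taylor's formula gives

$$g(z+\delta U)-g(z')\le-\delta|\nabla g(z')|+K_1p\delta^2|\tau_1|\le0.$$

(b) Suppose that $|\nabla g^*(z')|\ge K_1p\delta|\tau_2|$. Here $e$ is orthogonal to the first axis. Impose the conditions in (a) on both $U$ and $V$, together with $U_1\ge1$ and $V_1\le-1$. The second segment of the path then contains a point $y$ with $y_1=z_1'$. The same Taylor bound gives $g^*(y)\le g^*(z')$, and hence $g(y)\le g(z')$.

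(c) Otherwise $\tau_1\tau_2\ne0$, and $z_l$ lies within $cp\delta$ of the critical point of $\psi_l$ for $l=1,2$. The union of these events over all pairs $(i,k)$ has probability at most $cM^2p^2\delta^2$.

For large $K_0$, Markov's inequality shows that the conditions on $(U,V)$ in (a) and (b) have probability bounded below by a positive absolute constant. Therefore

$$P\{\operatorname{dist}(Z,H)\le\delta\}\le cM\sqrt p\,\delta+c(Mp\delta)^2.$$

This proves the required bound when $Mp\delta\le1$, and it is trivial otherwise. ■

We also use two published bounds on numbers of connected components.

- A subset of $\mathbb R^k$ defined by polynomial equations of degree at most $D$ has at most $D(2D-1)^{k-1}$ components (Milnor, 1964).
- A subset of $\mathbb R^k$ defined by equations of degree at most 2 in the coordinates and in $l$ exponentials of linear forms has at most $c^{(k+l)^2}$ components (Khovanskii, 1991; see Gabrielov and Vorobjov, 2004, Sect. 3).

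Neither bound depends on the coefficients or on the number of equations.

**Proof of Theorem 1.** Fix $A\in\mathcal P$. We will construct a set $H$ such that, outside its closure, (7) has a unique minimizer $T(z)$ and $I\{T(z)\in A\}$ is locally constant. Every invertible affine image of $H$ will have $\omega\le\kappa$, with $cp\kappa$ of the order claimed for $K(p,\gamma)$.

This suffices. The closure of $H$ is then null, which gives uniqueness in (6). Extending the indicator by 0 and by 1 on that closure gives two functions of $z$ that bracket $I(\hat\beta_n\in A)$. Lemma 1 applies to both, with $S=\xi/\sigma$ and $L(S)=L_n$.

If $\gamma=2$ or $\lambda_n=0$, then $T$ is affine and $2p$ hyperplanes suffice. From now on let $\lambda_n>0$.

If $\gamma=1$, the optimality conditions describe each set $\{z:\operatorname{sgn}T(z)=s\}$ by at most $2p$ affine inequalities, and $T$ is affine on it. Thus $4p3^p$ hyperplanes suffice.

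If $\gamma=0$, let $V_J$ be the span of the columns of $R$ indexed by $J$, and put

$$g_J(z)=\operatorname{dist}(z,V_J)^2+\lambda_n|J|.$$

These are $2^p$ distinct polynomials of degree at most 2. The support of any minimizer of (7) minimizes $g_J(z)$, and the minimizer is the least squares fit on that support, which is linear in $z$. Take $H$ to be the set in Lemma 2(iii) together with at most $2p2^p$ hyperplanes. Then $\kappa=cp2^p$.

For the other exponents, call $\phi$ *stationary* at $z$ if

$$2\{R^T(R\phi-z)\}_j+\lambda_n\gamma\operatorname{sgn}(\phi_j)|\phi_j|^{\gamma-1}=0 \tag{10}$$

for all $j$ when $\gamma>1$, or for all $j$ in the support of $\phi$ when $\gamma<1$. Minimizers are stationary. For a sign vector $s$ with support $J$, the stationary pairs $(z,\phi)$ with $\operatorname{sgn}\phi=s$ form a smooth manifold $\mathcal M_s$. It is parametrized by $\phi_J$ when $\gamma>1$, and by $\phi_J$ and $(R^Tz)_{J^c}$ when $\gamma<1$.

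Let $H_1$ consist of those $z$ having a stationary point on one of the hyperplanes $a^T\phi=t$ that define $A$. When $\gamma<1$, count only stationary points whose support $J$ satisfies $a_J\ne0$. Then $H_1$ is a finite union of smooth images of manifolds of dimension less than $p$, so it is null.

Let $H_0$ be empty if $\gamma>1$. If $\gamma<1$, let it consist of those $z$ having two distinct stationary points with the same value of (7). By Sard's theorem, almost every $z$ is a regular value of all the projections $\mathcal M_s\to\mathbb R^p$. The regular points are covered by countably many smooth local branches $\phi(z)$. By (10), the value of (7) along a branch has gradient $2(z-R\phi(z))$. The set where two branches differ but have the same value is therefore a smooth hypersurface. Hence $H_0$ is null.

Put $H=H_0\cup H_1$. On an open ball disjoint from $H$, the minimizer $T$ is unique, and so it is continuous by coercivity. If $\gamma<1$, each nonzero coordinate satisfies the second-order condition

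$$\lambda_n\gamma(1-\gamma)|T_j|^{\gamma-2}\le2(R^TR)_{jj}.$$

It is thus bounded away from 0, and the support of $T$ is constant on the ball. In either case, each function $a^TT(z)-t$ is constant or has no zero on the ball. It follows that $I\{T(z)\in A\}$ is constant there.

Finally, split $H$ into at most $9^p+2p3^p$ pieces according to the sign vectors and the hyperplane involved. Write nonzero coordinates as $\phi_j=s_je^{y_j}$, and express $\phi\ne\phi'$ as $w^T(\phi-\phi')=1$ for some $w$. Each piece, intersected with any affine subspace, is then the projection of a set defined by equations of degree at most 2 in at most $4p$ variables and $4p$ exponentials, of the forms $e^{y_j}$ and $e^{(\gamma-1)y_j}$. It is therefore $\sigma$-compact and has at most $c^{p^2}$ components.

If $\gamma=k/l$ with positive integers $k,l$, write instead $\phi_j=s_jt_j^{2l}$ with $t_j\bar t_j=1$. Then $|\phi_j|^\gamma=t_j^{2k}$ and $|\phi_j|^{\gamma-1}=t_j^{2k}\bar t_j^{\,2l}$. The equations become polynomial, of degree at most $4(k+l)$ in at most $6p$ variables, and there are at most $c_\gamma^{\,p}$ components. Lemma 2(ii) completes the proof. ■

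For fixed $p$ under (3), finding a limiting distribution now reduces to a calculation with (6), whatever the tuning or normalization. The following case contains (5). Allow $\beta=\beta_n$ to vary, and for $b_n>0$ put

$$\Pi_n(u)=\lambda_n\sum_j\big(|\beta_{nj}+u_j/b_n|^\gamma-|\beta_{nj}|^\gamma\big).$$

**THEOREM 2.** *Assume (1) and (3), with $p$ and $\gamma>0$ fixed. Suppose that $B_n=b_nG_n^{-1/2}\to B$, that $\Pi_n\to\Pi$ locally uniformly, and that $\Pi_n(u)\ge-K_2(1+|u|)$ for some constant $K_2$. Then*

$$G_n^{1/2}(\hat\beta_n-\beta_n)\xrightarrow{d}V=\operatorname{argmin}_v\{|v|^2-2\sigma v^TZ+\Pi(Bv)\},$$

*where the minimizer is almost surely unique. Jointly with this, $b_n(\hat\beta_n-\beta_n)\xrightarrow{d}BV$.*

**Proof.** The minimum value is a finite concave function of $Z$, and $-2\sigma v$ is a supergradient for each minimizer $v$. Almost everywhere differentiability gives uniqueness.

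Take $W_n=\sigma G_n^{1/2}Z$ in (6). Then $G_n^{1/2}(\tilde\beta_n-\beta_n)$ minimizes $|v|^2-2\sigma v^TZ+\Pi_n(B_nv)$. For fixed $Z$, these functions vanish at 0, are uniformly coercive and converge locally uniformly. Their minimizers therefore converge almost surely to $V$. Theorem 1 transfers the convergence of distribution functions to $\hat\beta_n$. ■

If $b_n^2$ is the smallest eigenvalue of $G_n$, then $B_n$ is bounded. The condition $B_n\to B$ thus holds along subsequences for every sequence of designs, however many rates are present.

To recover (5), take $\beta$, $b_n$ and $\lambda_n$ as there. Then $\Pi_n$ converges locally uniformly to

$$\Pi(u)=\lambda_0\sum_j\begin{cases}\gamma u_j\operatorname{sgn}(\beta_j)|\beta_j|^{\gamma-1}&\text{if }\gamma>1,\\ u_j\operatorname{sgn}(\beta_j)+|u_j|I(\beta_j=0)&\text{if }\gamma=1,\\ |u_j|^\gamma I(\beta_j=0)&\text{if }\gamma<1.\end{cases} \tag{11}$$

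(The factor $\gamma$ in the first line is missing from the statement in Knight, 2008.) The lower bound on $\Pi_n$ follows from convexity if $\gamma\ge1$, and from subadditivity if $\gamma<1$.

Let the columns of $N$ be an orthonormal basis of the null space of $C$, and put $D=N^TD_0N$. Block inversion in (4) gives $(a_nC_n)^{-1}\to ND^{-1}N^T$, so $B=ND^{-1/2}N^T$. Substituting $u=Bv$ shows that $BV$ is the limit in (5), with $W=\sigma ND^{1/2}N^TZ$. The component of $V$ in the range of $C$, which (5) does not describe, is $\sigma(I-NN^T)Z$ and is independent of $BV$.

**Example 1**

Take the lasso with $\beta=0$ and two predictors having variance 1 and correlation $\rho_n\in(-1,1)$. Put $\tau=\lambda_n/(2\sigma\sqrt n)$ and $\theta=\{(1-\rho_n)/(1+\rho_n)\}^{1/2}$. In (6), we have $\tilde\beta_{n1}>0=\tilde\beta_{n2}$ exactly when

$$W_{n1}>\lambda_n/2,\qquad|W_{n2}-\rho_n(W_{n1}-\lambda_n/2)|\le\lambda_n/2,$$

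and then $n\tilde\beta_{n1}=W_{n1}-\lambda_n/2$. Since $W_{n1}$ and $W_{n2}-\rho_nW_{n1}$ are independent, Theorem 1 gives

$$P(\sqrt n\hat\beta_{n1}>\sigma x,\ \hat\beta_{n2}=0)=\Phi(-x-\tau)\{\Phi(\tau\theta)-\Phi(-\tau/\theta)\}+O(L_n),$$

uniformly in $x\ge0$, $\rho_n$ and $\lambda_n$.

The setting of (5) corresponds to (3) with $\theta\to0$ and $\tau/\theta\to\tau_0<\infty$. With limiting probability $2\Phi(\tau_0)-1$, exactly one predictor is then selected, and its coefficient is asymptotically $\mathcal N(0,\sigma^2/n)$. Scaling by $b_n$ collapses this part of the distribution to a point. The formula also covers $\lambda_n$ of order $\sqrt n$, which (5) excludes.

We now let $p$ grow. Under (8), Theorem 1 gives $\Delta_n\to0$ in each of the following cases, where $\eta>0$ is arbitrary and $c_\gamma'>0$ is sufficiently small:

$$p\le\begin{cases}(\frac12-\eta)\log_2n&\text{if }\gamma=0,\\ (\frac12-\eta)\log_3n&\text{if }\gamma=1,\\ c_\gamma'\ln n&\text{if }\gamma\text{ is rational}.\end{cases} \tag{12}$$

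For ridge regression it allows $p$ to be a power of $n$. No other exponent has this property.

**THEOREM 3.** *Let the errors equal $\pm1$ with probability $\frac12$ each. Let $n\to\infty$ through even integers, with $p=p_n\le n/2$, and fix $\eta>0$. In each case below there are centered full-rank designs with $h_n^*\le2p/n$, and coefficients $\beta_n$, for which $\Delta_n\to1$.*

*(i) $\gamma>0$, $\gamma\ne2$, $\lambda_n>0$ is arbitrary, and $p\ge(\theta_\gamma+\eta)\log_2n$, where $\theta_\gamma=3/2$ for $\gamma\le1$ and $\theta_\gamma=9/4$ for $\gamma>1$. In this case we can arrange that*

$$P(\hat\beta_{n1}>0)\to1,\qquad P(\tilde\beta_{n1}>0)\to0.$$

*(ii) $\gamma=0$, $\lambda_n=\ln n$, and $p\ge(\frac12+\eta)\log_2n$.*

Part (ii) concerns BIC with known variance, and it matches the first line of (12).

For part (i), we make the estimator compute an iterated folding map. Widely separated scales were used to produce exponentially long paths by Klee and Minty (1972) for linear programs and by Mairal and Yu (2012) for the lasso. Iterated folds were used by Telgarsky (2016) for neural networks. Here the oscillations must also line up with a lattice and survive the noise in all the other coordinates.

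Let $F(t)=2|t|-1$ if $\gamma\le1$ and $F(t)=2t^2-1$ if $\gamma>1$. Write $F^m$ for the $m$th iterate.

**LEMMA 3.** *Let $\gamma>0$, $\gamma\ne2$, $\lambda_n>0$, and $p=3m+2$ with $m\ge1$. Given $a,a'\in\mathbb R$ and $\rho,\zeta>0$, there are a nonsingular $R$, a vector $\beta$ and constants $k_1,k_p>0$ such that, whenever $|\xi|\le\rho$, every minimizer $\phi$ of (7) satisfies*

$$|k_1\phi_1-\xi_1|\le\zeta,\qquad|k_p\phi_p-F^m(a\xi_1)+a'|\le\zeta.$$

**Proof.** The function

$$\ell(v,t)=|v-t|^\gamma+|v-1|^\gamma+|v+1|^\gamma$$

has a unique minimizer $v=\mu(t)$, which is continuous in $t$. For $\gamma>1$ this follows from strict convexity. For $\gamma\le1$, concavity between the three knots and comparison of the values at the knots show that $\mu(t)$ is the median of $t,1,-1$.

We claim that $F$ is a locally uniform limit of functions

$$\tilde F(t)=c_0+c_1t+c_2\mu(t_*+c_3t).$$

For $\gamma\le1$, use $\mu(1+c_3t)=1+c_3\min(t,0)$, valid when $c_3>0$ and $|c_3t|\le2$. For $\gamma>1$, the inverse of $\mu$ on $0<v<1$ is

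$$t=v+\{(1+v)^{\gamma-1}-(1-v)^{\gamma-1}\}^{1/(\gamma-1)}.$$

This function is smooth with positive derivative. It is not affine, because $t-v$ is of exact order $v^{1/(\gamma-1)}$ at 0 and $\gamma\neq2$. Hence $\mu''(t_*)\ne0$ for some $t_*$, and Taylor's formula proves the claim. Fix $\tilde F$ with $|\tilde F^m(ax)-F^m(ax)|\le\zeta/3$ for $|x|\le\rho$.

For $(s,v,w)\in\mathbb R\times\mathbb R^m\times\mathbb R^{2m+1}$, define the affine functions

$$t_0=as,\qquad t_k=c_0+c_1t_{k-1}+c_2v_k,\qquad\alpha_k=t_*+c_3t_{k-1}\qquad(1\le k\le m).$$

Put $\phi_1=s$, $\phi_p=t_m-a'+w_{2m+1}$ and

$$(\phi_{3k-1},\phi_{3k},\phi_{3k+1})=(v_k-\alpha_k,\ v_k-1+w_{2k-1},\ v_k+1+w_{2k}).$$

The map $(s,v,w)\mapsto\phi$ is a triangular affine bijection. Let $\beta$ be the image of 0, and define $R$ by $R(\phi-\beta)=(s,v/M,Mw)$.

For the moment, replace the common weight $\lambda_n$ by weights $\lambda^{(j)}$, equal to $\delta$ for $\phi_1$, to $\delta^k$ for the $k$th triple, and to $\delta^{m+1}$ for $\phi_p$. With $\xi=(\xi_1,\xi',\xi'')$, the criterion is

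$$(\xi_1-s)^2+|\xi'-v/M|^2+|\xi''-Mw|^2+\sum_j\lambda^{(j)}|\phi_j|^\gamma.$$

Fix $\delta$ and let $M\to\infty$, allowing $\xi$ to converge within the ball $|\xi|\le\rho$. Comparison with $\phi=\beta$ shows that the minimizers and their values of $Mw$ remain bounded. Comparison with arbitrary points having $w=\xi''/M$ then shows that every limit point has $w=0$ and minimizes

$$\Psi_\delta(s,v)=(\xi_1-s)^2+\delta|s|^\gamma+\sum_{k=1}^m\delta^k\ell(v_k,\alpha_k)+\delta^{m+1}|t_m-a'|^\gamma.$$

Next consider minimizers of $\Psi_\delta$ as $\delta\to0$, uniformly in $|\xi_1|\le\rho$. Comparison with the point defined by $s=\xi_1$ and $v_k=\mu(\alpha_k)$ gives $s-\xi_1\to0$. Suppose that $s,v_1,\dots,v_{k-1}$ are bounded. Keep them fixed and replace each later $v_j$ in turn by $\mu(\alpha_j)$. This comparison gives

$$\ell(v_k,\alpha_k)\le\min_v\ell(v,\alpha_k)+O(\delta).$$

Hence $v_k$ is bounded and $v_k-\mu(\alpha_k)\to0$. By induction, $t_m-\tilde F^m(a\xi_1)\to0$.

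Choosing $\delta$ small and then $M$ large gives the required inequalities for the weighted criterion, with $k_1=k_p=1$. The change of variables $\phi_j\mapsto(\lambda^{(j)}/\lambda_n)^{1/\gamma}\phi_j$ restores the common weight $\lambda_n$. ■

**Proof of Theorem 3.** Let the first column of $Q$ have entries $(-1)^i/\sqrt n$, and let the others have entries $(2/n)^{1/2}\cos(2\pi ki/n)$ for $1\le k<p$. These columns are centered and orthonormal, and $h_n^*\le2p/n$ for every $R$. Under the given errors, $\sqrt n\xi_1/2$ is an integer. Under normal errors, its fractional part is asymptotically uniform.

It suffices to construct $R$ and $\beta$ in some dimension $p_0\le p$, because (7) separates when $R$ is block diagonal. Below, $\xi$ denotes the first $p_0$ coordinates.

(i) Take $m=\lceil(\theta_\gamma/3+\eta/6)\log_2n\rceil$ and $p_0=3m+2$.

If $\gamma\le1$, put $\Lambda(x)=1-4\operatorname{dist}(x,\mathbb Z)$ and $a=2^{1-m}\sqrt n$. We have $F(\Lambda(x))=\Lambda(2x)$, and $t=\Lambda((1-t)/4)$ for $|t|\le1$. Thus $F^m(t)=\Lambda(2^{m-2}t)$ for $|t|\le1$ and $m\ge2$. Also $a\to0$.

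If $\gamma>1$, put $\Lambda(x)=\cos2\pi x$ and $a=\pi2^{-m}\sqrt n$. Then $F^m(t)=\cos(2^m\arcsin t)$ for $|t|\le1$ and $m\ge2$. Also $2^ma^3\to0$.

In both cases, and under either error distribution,

$$F^m(a\xi_1)=\Lambda(\sqrt n\xi_1/2)+o_p(1).$$

This tends to 1 in probability under the given errors. Under normal errors it has a continuous limiting distribution on $[-1,1]$. Apply Lemma 3 with $\rho=n$, $\zeta=1/n$ and $a'\uparrow1$ sufficiently slowly. The last coefficient is positive with probability tending to 1 in the first case and to 0 in the second. Relabel it as the first coefficient.

(ii) Put

$$r=\lceil\log_2\ln n\rceil,\qquad m=\lceil\tfrac12\log_2n\rceil+2r,\qquad q=\lceil m^{2/3}\rceil,$$

and let $p_0=m+2q$, $d=\lfloor m/2\rfloor+q$ and $u=2^{1-r}/\sqrt n$. Then $p_0\sim\frac12\log_2n$. Take nodes $t_j=2^{j-1}$ for $j\le m$, together with $2q$ distinct positive nodes whose sum is less than $\frac14$.

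The functionals $\mu_k(\phi)=\sum_j\phi_jt_j^k$, $0\le k<p_0$, are linearly independent. Choose $\beta$ with $\mu_{d-1}(\beta)=1$, $\mu_d(\beta)=2^{m-1}$ and all other $\mu_k(\beta)=0$. Let the first row of $R$ be $u\mu_d$. Let its other rows be $M\mu_k$ for $k<d$ and $\mu_k/M$ for $k>d$.

By the nonsingularity of Vandermonde matrices, the equations $\mu_k(\phi)=\mu_k(\beta)$, $k<d$, have no solution with fewer than $d$ nonzero coordinates. They have exactly one solution supported on each set $J$ of size $d$. Expanding $\prod_{j\in J}(t-t_j)$, which vanishes at the nodes in $J$, shows that this solution satisfies

$$\mu_d(\phi)=t_J:=\sum_{j\in J}t_j.$$

Put $x=2^{m-1}+\xi_1/u$, and let $\xi'$ collect the coordinates corresponding to $k>d$. As $M\to\infty$, uniformly for bounded $\xi$,

$$\operatorname{dist}(z,V_J)^2\to\begin{cases}\infty&\text{if }|J|<d,\\u^2(x-t_J)^2+|\xi'|^2&\text{if }|J|=d.\end{cases} \tag{13}$$

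For the second line, parametrize vectors supported on $J$ by $y=(M\mu_k(\phi-\beta))_{k<d}$. The minimizing $y$ remains bounded, so $\phi$ is within $O(1/M)$ of the solution just described.

Call an integer $k\in[0,2^m)$ *good* if its binary expansion has between $d-2q$ and $d$ ones. For each good $k$, some $J$ of size $d$ has $t_J\in[k,k+\frac14)$. Let $E_n$ be the event that $|\xi|^2\le\ln n-1$ and $\lfloor x\rfloor$ is good. Under either error distribution, $P(E_n)\to1$, for the following three reasons.

- The variable $|\xi|^2$ has variance at most $2p_0$ and mean $p_0$, which is less than $0.73\ln n$ for large $n$.
- Since $2^{m-1}u\ge2^r\to\infty$, we have $P(0\le x<2^m)\to1$.
- By Hoeffding's inequality, at most $2^{m+1}\exp(-2m^{1/3})$ integers in $[0,2^m)$ are not good. Each equals $\lfloor x\rfloor$ with probability at most $n^{-1/2}$, and $2^m/\sqrt n=O(\ln^2n)$.

For each large $n$, choose $M$ sufficiently large in (13). On $E_n$, some set of size $d$ then has $\operatorname{dist}(z,V_J)^2<\lambda_n$. It beats every larger set, and (13) excludes every smaller set. The selected set $J$ therefore has size $d$ and minimizes $|x-t_J|$ to within $\frac14$. It follows that the integer

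$$k=\sum_{j\in J,\ j\le m}2^{j-1}$$

satisfies $|x-k|<\frac32$, and that $k=x$ when $x$ is an integer.

The first $r$ estimated coefficients vanish exactly when $2^r$ divides $k$. Under the given errors $x\in2^r\mathbb Z$, so this has probability tending to 1. Under normal errors it requires, on $E_n$, that $\operatorname{dist}(\sqrt n\xi_1/2,\mathbb Z)<\frac32 2^{-r}$, so it has probability tending to 0. Finally, the set $\{\phi_1=\dots=\phi_r=0\}$ belongs to $\mathcal P$. ■

## 3. FURTHER POINTS

### 3.1. General Convex Sets

For $\gamma>1$ with $\gamma\ne2$, the class $\mathcal P$ in Theorem 1 cannot be replaced by all convex sets, even when $p=5$. Use the errors and the matrix $Q$ of Theorem 3, and apply Lemma 3 with $m=1$, $a=1$, $a'=0$ and $\rho=\sqrt n$. Let $P_n$ be the convex hull of the points $(x,2x^2-1)$, where $x$ runs over the $n+1$ possible values of $\xi_1$. The set

$$A=\{\phi:\operatorname{dist}((k_1\phi_1,k_5\phi_5),P_n)\le2\zeta\}$$

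is convex, and $P(\hat\beta_n\in A)=1$.

Under normal errors, $\tilde\beta_n\in A$ implies that $|\xi|>\sqrt n$ or that $(\xi_1,2\xi_1^2-1)$ is within $4\zeta$ of $P_n$. The parabola meets $P_n$ in finitely many points. Hence $P(\tilde\beta_n\in A)\to0$ if $\zeta\to0$ fast enough.

### 3.2. AIC and BIC with Unknown Variance

Knight (2008) also treats, under (4), the criterion

$$n\ln\Big[\frac1n\sum_i(Y_i-\bar Y-x_i^T\phi)^2\Big]+\lambda_n\sum_jI(\phi_j\ne0). \tag{14}$$

Condition (4) can be removed here too.

**THEOREM 4.** *Assume (1) and (3), with $p$ fixed and $\beta=\beta_n$ arbitrary. Suppose that $\lambda_n>0$ is bounded, or that $0<\lambda_n=O(\ln n)$ and $E|\varepsilon_1|^{2+\eta}<\infty$ for some $\eta>0$. Let $\hat\beta_n$ minimize (14), and define $\tilde\beta_n$ by (6) with $\gamma=0$ and tuning parameter $\sigma^2\lambda_n$. Then $\Delta_n\to0$.*

**Proof.** Put $d_J=\operatorname{dist}(z,V_J)^2$ and $g_J=d_J+\sigma^2\lambda_n|J|$. The residual sum of squares of the full model is $ns^2=\sum\varepsilon_i^2+O_p(1)$. By the ordinary or the Marcinkiewicz–Zygmund law of large numbers, $s^2\to\sigma^2$ and $\lambda_n(s^2-\sigma^2)\to0$ in probability.

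Let $J$ be selected by (14), and let $J'$ minimize $g_{J'}$. Comparison with the full model shows that $d_J$ and $d_{J'}$ are $O_p(\lambda_n)$. For both values,

$$\sigma^2n\ln\{1+d/(ns^2)\}=d+o_p(1),$$

and so $g_J-g_{J'}=o_p(1)$.

For fixed sets with $|J_1|>|J_2|$, there is a unit vector $e\in V_{J_1}$ orthogonal to $V_{J_2}$. Then $g_{J_2}-g_{J_1}$ equals $(e^Tz)^2$ plus a function of the coordinates orthogonal to $e$. Under normal errors,

$$P(|g_{J_1}-g_{J_2}|\le\delta)\le c\sqrt\delta/\sigma.$$

The boundary of this event lies in two quadrics. By Lemmas 1 and 2(iii), the same bound holds up to $o(1)$ under the actual errors.

Thus $|J|=|J'|$ with probability tending to 1. The two criteria order models of equal size identically, so on this event $J$ also minimizes $g_J$. Theorem 1 now applies. ■

### 3.3. Remaining Gaps

The constant in the dimension threshold is determined here only for $\gamma=0$. For the lasso, the threshold lies between $\frac12\log_3n$ and $\frac32\log_2n$, up to factors $1+o(1)$. For irrational $\gamma$, Theorem 1 reaches only a small multiple of $\sqrt{\ln n}$, whereas the counterexamples need $p$ of order $\ln n$.

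The designs in Theorem 3 are extremely ill conditioned, and their columns are not standardized. They show that leverage and moment conditions alone cannot support the approximation beyond logarithmic dimension. They do not conflict with results in higher dimensions that impose eigenvalue conditions.
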